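\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\eps}{\epsilon}
\newcommand{\head}[1]{\paragraph{\textbf{\textsf{#1}}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Optimal Quantum Algorithms for Gibbs Expectation:\\
Below the $1/\eps$ Rate for Non-log-concave\\ and Heavy-tailed Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Liu gave an unbiased quantum estimator of a Gibbs expectation on $\R^d$ with variance $\eps^2$ and $\tO(\eps^{-1})$ queries, for dissipative potentials with Lipschitz gradient and Hessian. We lower the exponent and prove that the new one is optimal. With the same oracles and any fixed $d\ge3$, the problem takes $\Theta(\eps^{-d/(d+3)})$ gradient queries and $\Theta(\eps^{-d/(d+1)})$ queries in total. Without Hessian smoothness, the gradient complexity is $\Theta(\eps^{-d/(d+2)})$ and the total is unchanged. The estimators are exactly unbiased, never evaluate the potential, and do not depend on a mixing time. We also determine the joint dependence of the gradient complexity on accuracy and temperature, up to a subpolynomial factor. Finally, we replace dissipativity by a polynomial tail bound, with no isotropy assumption, and find the optimal gradient exponent for every tail index.
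\end{abstract}

\tableofcontents

\section{Introduction}

Averages over a Gibbs distribution are basic quantities in statistical physics and Bayesian inference. Quantum mean estimation~\cite{BHMT,Mon,KO} computes such an average to accuracy $\eps$ with about $\eps^{-1}$ calls to a sampler. Most work on continuous potentials has therefore aimed at making each call cheaper.

On the quantum side, there are algorithms for log-concave targets~\cite{CLLWZ}, periodic potentials~\cite{MR,Oli}, and warm starts under a Poincar\'e inequality~\cite{LDCL}. On the classical side, gradient-based samplers now have polylogarithmic dependence on the accuracy~\cite{CCDR}, with a dimension factor $d^{1/5}$ under a log-Sobolev inequality~\cite{CCLZ}. At constant accuracy, $d^{o(1)}$ queries suffice for well-conditioned log-concave targets~\cite{OAI}. Placing any of these samplers inside quantum mean estimation costs $\eps^{-1}$ times a quantity governed by mixing.

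\head{Main Task}
Let $\pi\propto e^{-f}$ on $\R^d$, and let $\varphi$ be $K$-Lipschitz with $|\varphi|\le1$. Given quantum oracles for $\nabla f$ and $\varphi$, we want an estimator $\widehat\mu$ with
\[
\E[\widehat\mu]=\mu:=\E_\pi[\varphi],\qquad \operatorname{Var}(\widehat\mu)\le\eps^2 .
\]
Li and Liu~\cite[Theorem~9]{LL} solve this task by quantum multilevel Monte Carlo with $\tO(\eps^{-1})$ expected queries. They assume that $\nabla f$ and $\nabla^2f$ are $L$-Lipschitz and that $f$ is \emph{dissipative}:
\begin{equation}\label{eq:diss}
\langle x,\nabla f(x)\rangle\ge\alpha\|x\|^2-\beta,\qquad \alpha,\beta>0 .
\end{equation}
Without the Hessian condition their cost is $\tO(\eps^{-3/2})$. Both bounds suppress the mixing time of the Langevin diffusion, which can be exponential in the inverse temperature.

\head{Contributions}
We need only one of the two smoothness conditions. Write $s=2$ when $\nabla f$ is $L$-Lipschitz and $s=3$ when $\nabla^2f$ is. Throughout, $d\ge3$ and $0<\eps\le1$. For a dissipative potential put
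\begin{equation}\label{eq:RA}
R=\sqrt{5(\beta+d)/\alpha},\qquad A=\max\{1,LR^s\}.
\end{equation}
If $f=\lambda U$ with $U$ fixed and $\lambda\ge1$, then $A=\Theta(\lambda)$. Thus $A$ plays the role of an inverse temperature.

\begin{itemize}
\item \textbf{Unbiased Gibbs expectation below the $1/\eps$ rate}

\begin{theorem*}[Informal of Theorem~\ref{thm:main}]
For dissipative $f$, as $\eps\to0$, an unbiased estimator with variance $\eps^2$ uses in expectation
\[
\cO\big((A/\eps)^{d/(d+s)}\big)\ \text{queries to }\nabla f,\qquad
\cO\big(((1+KR)/\eps)^{d/(d+1)}\big)\ \text{queries to }\varphi .
\]
The implied constants are absolute.
\end{theorem*}

\item \textbf{All temperatures and accuracies}

The next bound covers the whole range of $\eps$ and is polynomial in $A$.

\begin{theorem*}[Informal of Corollary~\ref{cor:all}]
For fixed $d$, the expected number of gradient queries is at most
\[
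\cO\big((A/\eps)^{d/(d+s)}\big)+\sqrt{A^{d/s}/\eps}\,\cdot(A/\eps)^{o(1)} .
\]
\end{theorem*}

\item \textbf{Heavy tails without isotropy}

The heavy-tailed result of~\cite[Theorem~10]{LL} concerns radial potentials, and observables that remain Lipschitz after a change of variables. Li and Liu ask for a broader class. We remove both restrictions.

\begin{theorem*}[Informal of Theorem~\ref{thm:heavy}]
Suppose that $\pi(\|x\|>t)=\cO(t^{-\nu})$ and $\|\nabla^sf(x)\|=\cO((1+\|x\|)^{a-s})$, where $0\le a\le s$. Then $\eps^{-p-o(1)}$ gradient queries give mean-squared error $\eps^2$, where
\[
p=\max\Big\{\frac d{d+s},\ \frac{ad}{2s\nu}\Big\}.
\]
If $p<2$, the estimator can be made unbiased.
\end{theorem*}

\item \textbf{Matching lower bounds}

Theorem~\ref{thm:lower} shows that all these exponents of $\eps$ and $A$ are optimal. This remains so for biased estimators, and with an additional oracle for the values of $f$.
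\end{itemize}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
\hline
\textbf{Method}&\textbf{Assumption}&\textbf{Gradient queries}&\textbf{All queries}\\\hline
Li--Liu~\cite{LL}&Dissipative, $s=2$&$\tO(\eps^{-3/2})$&$\tO(\eps^{-3/2})$\\
Li--Liu~\cite{LL}&Dissipative, $s=2$ and $s=3$&$\tO(\eps^{-1})$&$\tO(\eps^{-1})$\\
\cite{CCLZ} inside \cite{Mon}&Log-Sobolev, $s=2$&$\tO(\eps^{-1})$&$\tO(\eps^{-1})$\\\hline
Theorem~\ref{thm:main}&Dissipative, $s=2$&$\Theta(\eps^{-d/(d+2)})$&$\Theta(\eps^{-d/(d+1)})$\\
Theorem~\ref{thm:main}&Dissipative, $s=3$&$\Theta(\eps^{-d/(d+3)})$&$\Theta(\eps^{-d/(d+1)})$\\
Theorem~\ref{thm:heavy}&Tail index $\nu>d/2+1$, $s=2$&$\Theta(\eps^{-d/(d+2)})$&$\Theta(\eps^{-d/(d+1)})$\\\hline
\end{tabular}
\caption{Dependence on $\eps$, with all other parameters fixed.}
\end{table}

\begin{remark}[Comparison with quantum integration]
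The closest earlier result is due to Novak~\cite{Nov}; see also Heinrich~\cite{Hei}. Given the \emph{values} of an $s$-smooth integrand on a cube, he subtracts an interpolant, sums the residual quantumly, and obtains the optimal cost $\eps^{-d/(d+s)}$. We use this control variate idea. In our setting, however, no values of $f$ are available. Integrating gradients sampled on a grid loses one order of accuracy and gives only the exponent $d/(d+s-1)$. The domain is also unbounded, and the mass may lie in small wells at unknown locations.

For classical algorithms with a value oracle on a cube, Holzm\"uller and Bach~\cite{HB} identify a quadrature regime and an optimization regime of log-partition estimation. Our two terms are quantum analogues of these. He and Zhang~\cite{HZ} study classical sampling under smoothness and a second moment bound.
\end{remark}

\head{Techniques}
\begin{itemize}
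\item \textbf{Gradient trees} (Lemma~\ref{lem:tree}). We sample $\nabla f$ along a tree, most densely on its few long edges. With $n$ queries this recovers $f$, up to an additive constant, to accuracy $\cO(An^{-s/d})$. One further query then gives an unbiased estimate of the residual at any point, bounded by the same quantity. The tree has the dyadic shape used in chaining and in branched transport~\cite{Xia}.
\item \textbf{Recursive weighted sampling} (Section~\ref{sec:cold}). At low temperature it is too expensive to learn $f$ everywhere. We estimate the masses of about $1/\eps$ blocks once and reuse them. The resulting square-root tradeoff is analogous to Hamoudi's for preparing many copies of a state~\cite{Ham}. Comparing $f$ at two points costs an amount proportional to their distance, so within a block we adapt the recursion of Aaronson and Ambainis for spatial search~\cite{AA}.
\end{itemize}

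\head{Open questions}
Can the subpolynomial factor at low temperature be removed? Can the same rates be attained with a comparable number of gates?

\head{Structure}
Sections~\ref{sec:pre} and~\ref{sec:mean} fix the model and collect standard tools. Section~\ref{sec:diss} proves the main theorem. Sections~\ref{sec:cold} and~\ref{sec:heavy} treat low temperatures and heavy tails. Section~\ref{sec:lower} states the lower bounds, which are proved in Appendix~\ref{app}. Section~\ref{sec:sum} discusses the dimension and the limitations.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm or the induced operator norm. For a ball $B$, the ball $tB$ has the same center and $t$ times the radius.
\item The \emph{error} of an estimator is its root-mean-square error. Errors add by Minkowski's inequality.
\item In Sections~\ref{sec:pre}--\ref{sec:diss}, $C$ and the constants in $\cO(\cdot)$ are absolute unless indicated. Later they may depend on $d$ and on fixed exponents, but never on $A$, $K$, $R$ or the accuracy.
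\item A ball of radius $r$ contains a $tr$-net of at most $(3/t)^d$ points, for $0<t\le1$.
\end{itemize}

\subsection{Preparatory Concepts}
Dissipativity enters only through tail bounds. Put
\[
\Lambda=\Big(1+\frac{\log(1/\eps)}{\beta+d}\Big)^{1/2}.
\]

\begin{lemma}[Tails under Dissipativity]\label{lem:tail}
Under \eqref{eq:diss}, $\pi(\|x\|>tR)\le t^{-4d}$ for $t\ge1$, and $\pi(\|x\|>2\Lambda R)\le\eps$.
\end{lemma}
\begin{proof}
By \eqref{eq:diss}, $f$ grows at least quadratically, so $\pi$ is well defined. Let $p\ge2$, and let $M_p$ be the $p$th moment of $\|x\|$ under $\pi$ conditioned on a centered ball. The field $\|x\|^{p-2}xe^{-f(x)}$ has nonnegative outward flux. The divergence theorem and H\"older's inequality give
\[
\alpha M_p\le(\beta+d+p-2)M_{p-2}\le(\beta+d+p)M_p^{1-2/p}.
\]
Letting the ball grow, we get $\E_\pi\|x\|^p\le((\beta+d+p)/\alpha)^{p/2}$. Markov's inequality with $p=4d$ gives the first claim. For the second, take $p=2+\log(1/\eps)$ and note that $4\Lambda^2R^2\ge e^2(\beta+d+p)/\alpha$.
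\end{proof}

We divide $\R^d$ into the shells
\[
S_0=\{\|x\|\le2R\},\qquad S_k=\{2^kR<\|x\|\le2^{k+1}R\}\quad(k\ge1).
\]
We normalize $f(0)=0$ and write $I=\int\varphi e^{-f}$ and $Z=\int e^{-f}$, so that $\mu=I/Z$.

\subsection{Oracles in Quantum Algorithms}
The input is accessed through
\[
O_{\nabla f}|x\rangle|0\rangle=|x\rangle|\nabla f(x)\rangle,\qquad
O_\varphi|x\rangle|0\rangle=|x\rangle|\varphi(x)\rangle,
\]
their inverses and their controlled versions. As in the ideal-oracle model of~\cite{LL}, rounding is ignored and only queries are counted. In particular, integrating a known function or preparing a known distribution is free. The parameters of the function class are known. A subroutine with a fixed query bound is run coherently by keeping its random choices and measurement outcomes in work registers.

\section{Mean Estimation with Quantum Acceleration}\label{sec:mean}

The tools in this section are known. We state them in the forms needed to avoid logarithmic losses.

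\subsection{Estimation and Amplification}
The first lemma is amplitude estimation~\cite{BHMT} with the sine-shaped control state of~\cite{BDM}.

\begin{lemma}\label{lem:ae}
Suppose that a circuit outputs $Y$ with $|Y|\le b$. Then $\E Y$ can be estimated with error $\sigma$ using at most $10b/\sigma$ calls to the circuit and its inverse. No call is needed if $\sigma\ge b$.
\end{lemma}
\begin{proof}
If $\sigma\ge b$, return $0$. Otherwise let $n=\lceil\pi b/\sigma\rceil$, and raise a flag with probability $(1-Y/b)/2$. The resulting state lies in a span of eigenvectors of the Grover iterate with eigenvalues $e^{\pm i\vartheta}$, where $\cos\vartheta=\E Y/b$. Run phase estimation over $\mathbb Z_n$ with control amplitudes $c_j=\sqrt{2/n}\sin(\pi j/n)$. Since $c_0=c_n=0$, the outcome $\widehat\vartheta$ for the eigenphase $\pm\vartheta$ satisfies
\[
\E e^{i(\widehat\vartheta\mp\vartheta)}=\sum_{j=0}^{n-1}c_jc_{j+1}=\cos(\pi/n).
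\]
Hence $\E(\cos\widehat\vartheta-\cos\vartheta)^2\le2-2\cos(\pi/n)\le\pi^2/n^2$. Return $b\cos\widehat\vartheta$. This takes at most $2n$ calls.
\end{proof}

The median of $\cO(\log(1/\xi))$ runs is within $2\sigma$ of $\E Y$ with probability $1-\xi$. Section~\ref{sec:cold} also uses the following two published results.

\begin{lemma}[{\cite[Theorem~12]{BHMT}, \cite[Theorem~30]{GSLW}}]\label{lem:amp}
Let $U$ be a unitary, $\Pi$ a known projector, $v=\Pi U|0\rangle$ and $p=\|v\|^2$.
\begin{enumerate}
\item[(a)] With $\cO(n)$ calls to $U^{\pm1}$ one can estimate $p$ within $2\pi\sqrt p/n+\pi^2/n^2$, with probability at least $8/\pi^2$.
\item[(b)] Let $\Gamma\ge1$ satisfy $\Gamma\|v\|\le3/4$, and let $0<\xi<1/2$. With $\cO(\Gamma\log(\Gamma/\xi))$ calls one can implement a unitary $U'$, with ancillas, such that $(\Pi\otimes|0\rangle\langle0|)U'|0\rangle|0\rangle$ is within $\xi$ of $\Gamma v\otimes|0\rangle$.
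\end{enumerate}
\end{lemma}

\subsection{Ratios and Unbiased Estimators}

\begin{lemma}\label{lem:ratio}
If $\widehat I$ and $\widehat Z$ each have error at most $\sigma Z$, they yield an estimator of $\mu$ in $[-1,1]$ with error at most $8\sigma$.
\end{lemma}
\begin{proof}
Clip $\widehat I/\widehat Z$ to $[-1,1]$, and return $0$ if $\widehat Z\le0$. If $|\widehat Z-Z|\le Z/2$, the deviation from $\mu$ is at most $2(|\widehat I-I|+|\widehat Z-Z|)/Z$. Otherwise it is at most $2\le4|\widehat Z-Z|/Z$.
\end{proof}

Bias is removed by the randomized telescoping of McLeish~\cite{McL} and Rhee and Glynn~\cite{RG}, as in~\cite[Theorem~4]{LL}.

\begin{lemma}\label{lem:debias}
Suppose that for every $\sigma\in(0,1]$ there is an estimator of $\mu$ with error $c\sigma$ and cost $T(\sigma)$. Suppose also that $T(\sigma/t)\le t^pT(\sigma)$ for all $t\ge1$, where $0<p<2$. Then there is an unbiased estimator with variance at most $\eps^2$ and expected cost $\cO_{c,p}(T(\eps))$. This holds simultaneously for several measures of cost.
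\end{lemma}
\begin{proof}
Let $\mu_j$ be the estimator with parameter $2^{-j}\sigma$, and let $q=1+p/2$. Draw $J\ge1$ independently with probabilities $p_j=(2^q-1)2^{-qj}$, and return $\mu_0+(\mu_J-\mu_{J-1})/p_J$. Since $\E(\mu_j-\mu_{j-1})^2\le9c^2\sigma^24^{-j}$, the mean is an absolutely convergent telescoping series with sum $\mu$. The correction has second moment $\cO_{c,p}(\sigma^2)$ because $q<2$. The expected cost is $\cO_p(T(\sigma))$ because $q>p$. Take $\sigma$ to be a small constant multiple of $\eps$.
\end{proof}

\section{Unbiased Quantum Algorithms under Dissipativity}\label{sec:diss}

\subsection{Gradient Trees}
The following object replaces the missing value oracle.

\begin{definition}[Surrogate]
A \emph{$\delta$-surrogate on a set $S$, based at a point $o$}, consists of a known function $\widetilde f$ on $S$ and a randomized procedure. Given $x\in S$, the procedure makes one gradient query and returns $Y_x$ with
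\[
|Y_x|\le\delta,\qquad \E Y_x=f(x)-f(o)-\widetilde f(x).
\]
In particular, $|f-f(o)-\widetilde f|\le\delta$ on $S$.
\end{definition}

Querying the gradient at a random point of a path gives an unbiased estimate of a difference of values, as in~\cite{CCDR}. We apply this after subtracting an interpolant.

\begin{lemma}[Paths]\label{lem:path}
Suppose that $\nabla^{s-1}f$ is $L$-Lipschitz on a segment $[p,q]$ of length $\ell$. Then $m+1$ queries give an $L\ell^sm^{1-s}$-surrogate on $\{q\}$ based at $p$. Surrogates with bounds $\delta_i$ for consecutive segments combine into a $\sum_i\delta_i$-surrogate for the whole path.
\end{lemma}
\begin{proof}
Let $u(t)=\langle\nabla f(p+t(q-p)),q-p\rangle$, so that $\int_0^1u=f(q)-f(p)$. Let $\widetilde u$ be its piecewise linear interpolant at the points $i/m$. As $u^{(s-2)}$ is $L\ell^s$-Lipschitz, $|u-\widetilde u|\le L\ell^sm^{1-s}$. Take $\widetilde f(q)=\int_0^1\widetilde u$ and $Y=(u-\widetilde u)(t)$ with $t$ uniform.

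For a path, add the known parts. With $\delta=\sum_i\delta_i$, choose segment $i$ with probability $\delta_i/\delta$ and multiply its output by $\delta/\delta_i$.
\end{proof}

\begin{lemma}[Gradient Tree]\label{lem:tree}
Let $B$ be a ball with center $o$ and radius $r$. Suppose that $\nabla^{s-1}f$ is $L$-Lipschitz on $2B$, and let $A\ge Lr^s$. For $0<\delta\le A$, a $\delta$-surrogate on $B$ based at $o$ can be built from at most $(C_0A/\delta)^{d/s}$ classical gradient queries, where $C_0\ge1$ is absolute.
\end{lemma}
\begin{proof}
Rescale so that $r=1$ and $L\le A$. Let $h=2^{-J}$, where $J$ is the least integer with $7Ah^s\le\delta$. Then $J\ge1$ and $1/h\le2(7A/\delta)^{1/s}$. Set $\mathcal N_0=\{o\}$. For $1\le j\le J$, take a $2^{-j}$-net $\mathcal N_j\subset B$ of size at most $(3\cdot2^j)^d$, and join each of its points to a nearest point of $\mathcal N_{j-1}$. We reach $x\in B$ by following this tree from $o$ to a nearest point $z\in\mathcal N_J$, and then following $[z,x]$.

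\emph{Tree edges.} For $0\le i<J$, an edge from a point of $\mathcal N_{J-i}$ to its parent has length at most $2^{i+1}h$. Apply Lemma~\ref{lem:path} to it with $m=2\cdot6^i$. The resulting bound is
\[
A(2^{i+1}h)^s(2\cdot6^i)^{1-s}=2Ah^s(2/3^{s-1})^i\le2Ah^s(2/3)^i .
\]
These bounds sum to at most $6Ah^s$ along any path from $o$. Since $2^d\ge8$, the number of queries on all edges is at most
\[
\sum_{i\ge0}(3/h)^d\,2^{-id}\cdot3\cdot6^i\le12(3/h)^d .
\]

\emph{The last segment.} For each $z\in\mathcal N_J$ we record a polynomial field $T_z$ with $\|\nabla f(y)-T_z(y)\|\le Ah^{s-1}$ whenever $\|y-z\|\le h$. For $s=2$, take $T_z=\nabla f(z)$. For $s=3$, take $T_z(y)=\nabla f(z)+H_z(y-z)$, where the columns of $H_z$ are forward differences of $\nabla f$ with step $h/\sqrt d$. Each column has error at most $Ah/(2\sqrt d)$, so $\|H_z-\nabla^2f(z)\|\le Ah/2$. The Taylor remainder is at most $Ah^2/2$, and the required bound follows.

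On $[z,x]$, argue as in Lemma~\ref{lem:path} with $\widetilde u(t)=\langle T_z(z+t(x-z)),x-z\rangle$. This adds $Ah^s$ to the bound, for a total of $7Ah^s\le\delta$. We have used at most $(d+13)(3/h)^d\le(C_0A/\delta)^{d/s}$ queries.
\end{proof}

\subsection{Quantum Integration on a Ball}
Here and in Section~\ref{sec:cold} we use the following \emph{local setting}. The ball $B$ has center $o$ and radius $r$, the derivative $\nabla^{s-1}f$ is $L$-Lipschitz on $4B$, and $A\ge\max\{1,Lr^s\}$. For a known measurable set $S$, write
\[
I_S=\int_S\varphi\,e^{-(f-f(o))},\qquad Z_S=\int_Se^{-(f-f(o))}.
\]
Every statement about $I_S$ applies to $Z_S$ by taking $\varphi=1$.

\begin{proposition}\label{prop:fine}
Let $S\subset B$ and $\tau,\gamma\in(0,1]$. Then $I_S$ can be estimated with error $\tau Z_S$ using at most
\[
G=(CA/\tau)^{d/(d+s)}+(CA)^{d/s}
\]
queries to $\nabla f$, and at most $G+C((1+Kr)^\gamma/\tau)^{d/(d+\gamma)}$ queries to $\varphi$.
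\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:tree} with $\delta=\min\{1,(C_0A)^{d/(d+s)}\tau^{s/(d+s)}\}$. Both its cost and the number $\delta/\tau$ are at most
\[
\max\{(C_0A)^{d/s},\ (C_0A/\tau)^{d/(d+s)}\}.
\]
The number $\widetilde Z=\int_Se^{-\widetilde f}$ is known and is at most $eZ_S$. Let $X$ have the known density $e^{-\widetilde f}/\widetilde Z$ on $S$. Given $X$, let $Y^{(1)},Y^{(2)},\dots$ be independent copies of $Y_X$. Expanding the exponential of the residual gives
\begin{equation}\label{eq:series}
I_S=\widetilde Z\sum_{j\ge0}\frac{(-1)^j}{j!}\,\E\big[\varphi(X)Y^{(1)}\cdots Y^{(j)}\big].
\end{equation}
We estimate the $j$th summand with error $2^{-j}\tau/(2e)$. The total error is then at most $\widetilde Z\tau/e\le\tau Z_S$.

For $j\ge1$, the summand is the mean of a variable bounded by $\delta/j!$, and one sample costs $j+1$ queries. By Lemma~\ref{lem:ae}, only finitely many $j$ need any query, and their total cost is
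\[
\cO\Big(\frac\delta\tau\sum_{j\ge1}\frac{(j+1)2^j}{j!}\Big)=\cO(\delta/\tau).
\]

The summand $j=0$ needs no gradients. Put $N=((1+Kr)^\gamma/\tau)^{d/(d+\gamma)}\ge1$. Query $\varphi$ on a $3rN^{-1/d}$-net of $B$ with at most $N$ points; the center alone suffices if $N<3^d$. Let $\widetilde\varphi$ be the nearest-point interpolant. Since $|\varphi(x)-\varphi(y)|\le2(K\|x-y\|)^\gamma$, we have
\[
|\varphi-\widetilde\varphi|\le6(1+Kr)^\gamma N^{-\gamma/d}=6\tau N .
\]
The mean of $\widetilde\varphi(X)$ is known. Lemma~\ref{lem:ae} estimates the mean of $(\varphi-\widetilde\varphi)(X)$ with $\cO(N)$ queries.
\end{proof}

\subsection{Unbiased Estimation on $\R^d$}

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $s\in\{2,3\}$. Assume that $f$ satisfies \eqref{eq:diss} and that $\nabla^{s-1}f$ is $L$-Lipschitz, and define $R,A$ by \eqref{eq:RA}. There is an unbiased quantum estimator of $\E_\pi[\varphi]$ with variance at most $\eps^2$ whose expected number of gradient queries is at most
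\[
G=(CA/\eps)^{d/(d+s)}+(CA)^{d/s}\Big(1+\frac{\log(1/\eps)}{\beta+d}\Big)^{d/2}.
\]
Its expected number of queries to $\varphi$ is at most $G+C((1+KR)/\eps)^{d/(d+1)}$. The constant $C$ is absolute.
\end{theorem}
\begin{proof}
Put $\tau_k=2^{2dk}\eps$. Call $k$ \emph{active} if $\tau_k\le1$ and $2^k\le2\Lambda$. Consider the following algorithm.
\begin{enumerate}
\item For each active $k$, apply Proposition~\ref{prop:fine} to $S_k$ inside the centered ball of radius $2^{k+1}R$. Use the parameters $A_k=2^{s(k+1)}A$, $\tau_k$ and $\gamma=1$, and estimate both $I_{S_k}$ and $Z_{S_k}$.
\item Sum over the active shells to obtain $\widehat I$ and $\widehat Z$.
\item Return the ratio of Lemma~\ref{lem:ratio}.
\end{enumerate}

By Lemma~\ref{lem:tail}, $Z_{S_k}\le2^{-4dk}Z$, and the shells with $2^k>2\Lambda$ have total mass at most $\eps Z$. Any other shell contributes error at most $\tau_kZ_{S_k}$, because it is either active or has $\tau_k>1$. Thus $\widehat I$ and $\widehat Z$ have error at most
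\[
\eps Z+\eps Z\sum_{k\ge0}2^{-2dk}\le3\eps Z ,
\]
and the output has error at most $24\eps$.

For the cost, $A_k/\tau_k=2^s2^{-(2d-s)k}A/\eps$ with $2d-s\ge3$. Hence the terms $(CA_k/\tau_k)^{d/(d+s)}$ sum to $\cO((CA/\eps)^{d/(d+s)})$. The terms $(CA_k)^{d/s}$ grow by the factor $2^d$, so over the active shells they sum to at most $2(CA)^{d/s}(4\Lambda)^d$. The additional queries to $\varphi$ decrease geometrically in $k$ and sum to $\cO(((1+KR)/\eps)^{d/(d+1)})$. After enlarging $C$, these are the stated bounds.

Replacing $\eps$ by $\eps/t$ multiplies $\Lambda^d$ by at most $(1+d^{-1}\log t)^{d/2}\le\sqrt t$. Both cost bounds therefore satisfy Lemma~\ref{lem:debias} with $p=1$, which removes the bias at the price of an absolute constant.
\end{proof}

The second term of $G$ is exponential in $d$. For rapidly mixing potentials it can be avoided while keeping the exponent of $\eps$.

\begin{corollary}\label{cor:poly}
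Suppose in addition that another unbiased estimator with variance $\eps^2$, such as that of~\cite{LL}, has a known expected cost $P/\eps$ with $P\ge1$. Then
\[
\min\big\{P/\eps,\ CPA\Lambda^s\,\eps^{-d/(d+s)}\big\}
\]
expected gradient queries suffice.
\end{corollary}
\begin{proof}
Run the estimator with the smaller bound. Let $\bar A=CA\Lambda^s$, with $C$ from Theorem~\ref{thm:main}. If $\eps\le\bar A^{-d/s}$, then $G\le2(\bar A/\eps)^{d/(d+s)}$. Otherwise $\eps^{-1}\le(\bar A/\eps)^{d/(d+s)}$.
\end{proof}

\section{Quantum Algorithms at Low Temperature}\label{sec:cold}

We return to the local setting. When $\tau>A^{-d/s}$, Proposition~\ref{prop:fine} spends most of its queries on learning $f$. The next result is faster in this range.

\begin{proposition}\label{prop:coarse}
Fix $\eta>0$. Let $S\subset B$, $A^{-d/s}\le\tau\le1$ and $0<\xi<1/2$. There is an algorithm with
\[
\cO\big(A^{d/(2s)}\tau^{-1/2}(A/\xi)^\eta\big)
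\]
queries whose output is within total variation distance $\xi$ of an estimator of $I_S$ with error at most $\tau Z_{2B}$.
\end{proposition}

\subsection{Weighted Samples}
We say that a random object is \emph{available at cost $T$} if the following holds for every $\xi$. Some circuit makes at most $T\operatorname{polylog}(A/\xi)$ queries on every branch, and its output is within total variation distance $\xi$ of an ideal law with the stated properties.

Available subroutines may be treated as ideal, even when they are called coherently. Indeed, a circuit of accuracy $\xi'$ prepares a state within distance $\sqrt{2\xi'}$ of a state with the ideal output law. After a rotation in the plane of these two states, it becomes an ideal unitary. Replacing $n$ calls by this unitary changes the final law by at most $n\sqrt{2\xi'}$. Below, the nesting depth is bounded and $n$ is polynomial in $A$ and $\log(1/\xi)$. Choosing each inner accuracy polynomially small in $\xi/A$ therefore costs only polylogarithmic factors.

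We first exponentiate a mean, using the Poisson construction from exact simulation of diffusions~\cite{BPRF}.

\begin{lemma}\label{lem:exp}
Let $1\le\delta\le\operatorname{poly}(A)$. Suppose that one query produces $Y$ with $|Y|\le\delta$ and mean $y$. Then a variable $W$ with $\E W=e^{-y}$ and $0\le W\le e^3e^{-y}$ is available at cost $\delta$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ae} and a median, find $\widehat y\in[-\delta,\delta]$ with $|\widehat y-y|\le1$. The ideal law conditions on this event. Now prepare $Y$, rotate an ancilla through an angle with cosine $(\widehat y-Y)/(2\delta)$, and undo the preparation. This unitary $U$ has $\langle0|U|0\rangle=(\widehat y-y)/(2\delta)$. Lemma~\ref{lem:amp}(b) with $\Gamma=\delta$ raises this entry to $(\widehat y-y)/2$. A Hadamard test then gives a coin with heads probability $p=\frac12+\frac14(\widehat y-y)$.

Toss a Poisson$(4)$ number of independent coins. They are all heads with probability $e^{-4(1-p)}=e^{-2+\widehat y-y}$. Return $W=e^{2-\widehat y}$ in that case, and $W=0$ otherwise. Capping the number of tosses at $\cO(\log(1/\xi))$ changes the law by at most $\xi$.
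\end{proof}

\begin{definition}[Weighted Sample]
Let $\omega$ be a measure of total mass $|\omega|\in(0,\infty)$. A \emph{weighted sample of $\omega$ with ratio $M$} is a pair $(X,W)$ such that $0\le W\le M|\omega|$ and $\E[Wg(X)]=\int g\,\mathrm d\omega$ for all bounded measurable $g$.
\end{definition}

\begin{lemma}[Reducing the Ratio]\label{lem:boost}
Suppose that a weighted sample of $\omega$ with known ratio $M\le\operatorname{poly}(A)$ is available at cost $T$, and that $\log|\omega|$ is known within $\cO(A)$. Then a weighted sample with ratio $8$, and a number in $[2|\omega|,8|\omega|]$, are available at cost $\sqrt M\,T$.
\end{lemma}
\begin{proof}
The function $p(t)=\E\min\{1,W/t\}$ is nonincreasing and equals $|\omega|/t$ for $t\ge M|\omega|$. Hence
\begin{equation}\label{eq:p}
\min\{p(t),1/M\}=\min\{|\omega|/t,1/M\}\qquad(t>0).
\end{equation}
Use Lemma~\ref{lem:amp}(a) with $n=\cO(\sqrt M)$ and take a median. With high probability, the resulting test answers ``large'' only if $p(t)>1/(4M)$, and ``small'' only if $p(t)<1/(2M)$. The known range of $|\omega|$ supplies one value of $t$ for each answer. A binary search over powers of two, with $\cO(\log(2A))$ tests, finds a $t$ with answer ``small'' such that $t/2$ has answer ``large''. By \eqref{eq:p}, $2|\omega|<t/M<8|\omega|$.

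Prepare $(X,W)$ and raise a flag with probability $W/t$. The flagged part of the law of $X$ is $\omega/t$, and its mass is below $1/(2M)$. Lemma~\ref{lem:amp}(b) with $\Gamma=\sqrt M$ turns it into $M\omega/t$. Return $X$ with weight $t/M$ if the flag is raised, and weight $0$ otherwise. Also return the number $t/M$.
\end{proof}

\subsection{Recursion over Cubes}

\begin{proof}[Proof of Proposition~\ref{prop:coarse}]
Rescale so that $r=A^{1/s}$ and $L\le1$. Put $\ell=r\tau^{1/d}$, so that $1\le\ell\le r$. Our target cost is $\ell^{d/2}/\tau=A^{d/(2s)}\tau^{-1/2}$.

\emph{Step 1: a rough surrogate.} Apply Lemma~\ref{lem:tree} on $2B$ with $\delta=\ell^{s/2}$. This costs $\cO(r^d/\ell^{d/2})=\cO(\ell^{d/2}/\tau)$. It determines the logarithm of the mass of every measure below within $\cO(A)$, as Lemma~\ref{lem:boost} requires.

\emph{Step 2: sampling in a cube.} Fix an integer $J\ge d/(s\eta)$, and let $b=\lceil\ell^{1/J}\rceil$. For a cube $Q\subset2B$ with center $c$, let $\omega_Q$ have density $e^{-(f-f(c))}$ on $Q$. We claim the following for $0\le j\le J$: if $Q$ has diameter at most $b^j$, then a weighted sample of $\omega_Q$ with ratio $e^5$ is available at cost $b^{(j+1)d/2}$.

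For $j=0$, build a $1$-surrogate on the unit ball around $c$, using $\cO(1)$ queries. Draw $X$ with density $e^{-\widetilde f}/\widetilde Z$ on $Q$. Apply Lemma~\ref{lem:exp} to $Y_X$ and multiply the result by $\widetilde Z$. This is a weighted sample, and its weight is at most $e^4\widetilde Z\le e^5|\omega_Q|$.

For $j\ge1$, divide $Q$ into $b^d$ equal cubes and choose one of them, $Q'$, uniformly. Let $c'$ be its center. Lemma~\ref{lem:path} with $m=b^j$ gives a $b^j$-surrogate for $[c,c']$. By Lemma~\ref{lem:exp}, a nonnegative weight $W_1$ with mean $e^{-(f(c')-f(c))}$, and at most $e^3$ times that mean, is available at cost $b^j$. Independently, take a weighted sample $(X,W_2)$ of $\omega_{Q'}$ by induction. Then $(X,b^dW_1W_2)$ is a weighted sample of $\omega_Q$. Its ratio is at most $e^8b^d$, because $e^{-(f(c')-f(c))}|\omega_{Q'}|\le|\omega_Q|$. Lemma~\ref{lem:boost} reduces the ratio to $8$ at cost
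\[
\cO\big(b^{d/2}(b^j+b^{jd/2})\big)=\cO(b^{(j+1)d/2}).
\]
This proves the claim. For $j=J$, the cost is $\cO(\ell^{d/2}A^{\eta/2})$.

\emph{Step 3: combining the blocks.} Cover $B$ by the $\cO(1/\tau)$ grid cubes of diameter $\ell$ that meet it. They lie in $2B$. For such a cube $Q$ with center $c$, Step~1 and Lemma~\ref{lem:exp} give a weight with mean $e^{-(f(c)-f(o))}$ at cost $\ell^{s/2}\le\ell^{d/2}$. Multiply the weight from Step~2 by it. We obtain a weighted sample $(X,W)$ of the measure with density $e^{-(f-f(o))}$ on $Q$, with ratio $e^8$.

Use Lemma~\ref{lem:boost} once for each cube, and store the numbers $\widehat Z_Q\in[2Z_Q,8Z_Q]$. Their sum $\Sigma$ is at most $8Z_{2B}$. Choose $Q$ with probability $\widehat Z_Q/\Sigma$, draw its sample $(X,W)$, and form
\[
\frac{\Sigma}{\widehat Z_Q}\,W\,\varphi(X)\,\mathbf 1_S(X).
\]
This variable has mean $I_S$ and absolute value at most $e^8\Sigma$. Lemma~\ref{lem:ae} estimates its mean with error $\tau\Sigma/8\le\tau Z_{2B}$ using $\cO(1/\tau)$ calls. Altogether we have used $\ell^{d/2}\tau^{-1}A^{\eta/2}\operatorname{polylog}(A/\xi)$ queries.
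\end{proof}

\section{Gibbs Expectation of Heavy-Tailed Distributions}\label{sec:heavy}

\subsection{Tail Assumptions and the Quantum Algorithm}
Neither local algorithm requires any mixing. We can therefore replace dissipativity by a tail bound.

\begin{assumption}\label{ass}
There are $s\in\{2,3\}$, $R>0$, $A\ge1$, $a\in[0,s]$ and $\nu>0$ such that $\nabla^{s-1}f$ is locally Lipschitz and
\[
\|\nabla^sf(x)\|\le AR^{-s}\max\{1,\|x\|/R\}^{a-s}\ \text{ a.e.},\qquad
\pi(\|x\|>tR)\le t^{-\nu}\ \text{ for }t\ge1 .
\]
\end{assumption}

The case $a=s$ is global smoothness. Smaller values of $a$ describe potentials that flatten at infinity.

\begin{theorem}\label{thm:heavy}
Let $d\ge3$ and suppose that Assumption~\ref{ass} holds. Put $\theta=\max\{\frac12,\frac{ad}{2s\nu}\}$. Fix $\eta>0$ and $\gamma\in(0,1]$ with $\gamma<\nu$. Then $\E_\pi[\varphi]$ can be estimated with error $\eps$ using $\cO(G)$ gradient queries, where
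\[
G=(A/\eps)^{d/(d+s)}+A^{d/(2s)}\eps^{-\theta}(A/\eps)^\eta ,
\]
and $\cO\big(G+((1+KR)^\gamma/\eps)^{d/(d+\gamma)}\big)$ queries to $\varphi$. If $\theta+\eta<2$, there is an unbiased estimator with variance at most $\eps^2$ and the same expected costs.
\end{theorem}
\begin{proof}
Rescale so that $R=1$. Choose $\nu'\in(\gamma,\nu)$ with $\nu'\ne a$ and $ad/(2s\nu')\le\theta+\eta/2$. Put
\[
\tau_k=2^{\nu'k}\eps,\qquad A_k=2^{ak}A,\qquad \xi=\eps^3/4 .
\]
Let $k_*$ be the last index with $\tau_k\le1$, and discard all later shells.

\emph{The algorithm.} Split each remaining $S_k$ into $\cO(1)$ pieces $S$, each contained in a ball $B$ of radius $2^{k-3}$ with center $o\in S_k$. For $k\ge1$ we have $4B\subset\{\|x\|>2^{k-1}\}$. Consequently, for every $k\ge0$, the local setting holds with parameter $A_k$, and $\pi(2B)=\cO(2^{-\nu k})$. Estimate $I_S$ and $Z_S$ with accuracy parameter $\tau_k$. Use Proposition~\ref{prop:fine} if $\tau_k\le A_k^{-d/s}$. Otherwise use Proposition~\ref{prop:coarse}, with a small exponent $\eta'$.

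We also need the value $f(o)$. Cut $[0,o]$ into its $k+1$ parts in the shells. On each part, the product $L\ell^s$ of Lemma~\ref{lem:path} is at most $8A_k$. Taking $m=\lceil(A_k/\tau_k)^{1/s}\rceil$ gives a surrogate with bound $8(k+1)A_km^{1-s}\le8(k+1)m\tau_k$. By Lemma~\ref{lem:ae} and a median, $\cO((k+1)m\log(1/\xi))$ queries then give $\widehat f_o$ with $|\widehat f_o-f(o)|\le\tau_k$, except with probability $\xi$. Multiply the local estimates by $e^{-\widehat f_o}$, sum over all pieces, and apply Lemma~\ref{lem:ratio}.

\emph{The error.} Under the ideal laws, a piece of $S_k$ contributes error $\cO(\tau_k\pi(2B)Z)$. A discarded shell contributes at most $2^{-\nu k}Z\le\tau_k2^{-\nu k}Z$. The sum is $\cO(\eps Z)$, since $\nu'<\nu$. There are $\cO(\log(2/\eps))$ pieces, so the actual law is within total variation distance $\cO(\eps^2)$ of the ideal one. The output lies in $[-1,1]$, so its actual error is $\cO(\eps)$.

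\emph{The cost.} Set $F_k=(A_k/\tau_k)^{d/(d+s)}$ and $H_k=A_k^{d/(2s)}\tau_k^{-1/2}$. When Proposition~\ref{prop:fine} is used, $A_k^{d/s}\le F_k$. Also $m\le2H_k$. Since $A_k\le A\eps^{-a/\nu'}$, we can choose $\eta'$ so that shell $k$ costs
\[
\cO\big(F_k+H_k(A/\eps)^{\eta/4}\big)
\]
gradient queries. Both $F_k$ and $H_k$ are geometric progressions in $k$, and the ratio of the first is not $1$. Because $\tau_{k_*}\ge2^{-\nu}$ and $d+s\ge2s$, their last terms satisfy
\[
F_{k_*}+H_{k_*}=\cO\big(A_{k_*}^{d/(2s)}\big)=\cO\big(A^{d/(2s)}\eps^{-\theta-\eta/2}\big).
\]
Now $\sum_kF_k=\cO(F_0+F_{k_*})$ and $\sum_kH_k\le(k_*+1)\max\{H_0,H_{k_*}\}$, so the total is $\cO(G)$. The additional queries to $\varphi$ in shell $k$ number $\cO\big(((1+2^kK)^\gamma/\tau_k)^{d/(d+\gamma)}\big)$. These terms decrease geometrically, since $\nu'>\gamma$.

Rescaling $\eps$ by a constant proves the first assertion. Lemma~\ref{lem:debias} with $p=\max\{1,\theta+\eta\}$ proves the second.
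\end{proof}

\begin{corollary}\label{cor:all}
Under the assumptions of Theorem~\ref{thm:main}, for fixed $d$ and $\eta\in(0,1)$, an unbiased estimator with variance at most $\eps^2$ uses
\[
\cO\Big((A/\eps)^{d/(d+s)}+\sqrt{A^{d/s}/\eps}\;(A/\eps)^\eta\Big)
\]
expected gradient queries.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:tail}, Assumption~\ref{ass} holds with $a=s$ and $\nu=4d$. Hence $\theta=1/2$.
\end{proof}

\subsection{Example: Student Mixtures and Capped Payoffs}
Let $\pi$ be a finite mixture of densities
\[
\pi_i(x)\propto\big(1+(x-m_i)^\top\Sigma_i^{-1}(x-m_i)\big)^{-(d+\nu_i)/2},
\]
with arbitrary centers and positive definite scale matrices. Each component satisfies $\|\nabla^j\pi_i\|\le C(1+\|x\|)^{-j}\pi_i$ for $j\le2$, with $C$ depending on its parameters. The mixture inherits these bounds. Thus Assumption~\ref{ass} holds with $s=2$, $a=0$ and $\nu=\min_i\nu_i$, although $f$ is not dissipative and is generally not radial.

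For every $\nu>0$, Theorem~\ref{thm:heavy} gives an unbiased estimator with $\cO(\eps^{-d/(d+2)})$ gradient queries. If $\nu>1$, the total is $\cO(\eps^{-d/(d+1)})$. This covers the capped basket payoff $\varphi(x)=\min\{(\langle v,x\rangle-c)_+,1\}$.

\section{Quantum Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Consider quantum algorithms that estimate $\E_\pi[\varphi]$ with error $\eps$ for $1$-Lipschitz $\varphi$ with $|\varphi|\le1$. They may be biased, and a query to $f$ may return its value together with its gradient. The following bounds hold for their worst-case expected cost. In (i)--(iii), $d$ is fixed and $\eps$ is below a constant.
\begin{enumerate}
\item[(i)] For all sufficiently large $\lambda$, there is a class of dissipative potentials with $A=\Theta(\lambda)$, and with $\nabla f,\dots,\nabla^{s-1}f$ all $L$-Lipschitz, on which the number of queries to $f$ is
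\[
\begin{cases}
\Omega\big((\lambda/\eps)^{d/(d+s)}\big),&\eps\le\lambda^{-d/s},\\[2pt]
\Omega\big(\sqrt{\lambda^{d/s}/\eps}\,(\log\lambda)^{-d/s}\big),&\eps>\lambda^{-d/s}.
\end{cases}
\]
\item[(ii)] For a fixed and known potential satisfying \eqref{eq:diss} and both smoothness conditions, $\Omega(\eps^{-d/(d+1)})$ queries to $\varphi$ are needed.
\item[(iii)] For all $s,a,\nu$, there are constants $A,R$ such that the class in Assumption~\ref{ass} requires
\[
\Omega\big(\eps^{-d/(d+s)}+\eps^{-ad/(2s\nu)}(\log(1/\eps))^{-d/(2s)}\big)
\]
queries to $f$.
\item[(iv)] With $\alpha=\beta=1$, $\eps=1/20$ and an absolute constant $L$, dissipative potentials with $L$-Lipschitz gradient and Hessian require $2^{\Omega(d)}$ queries as $d\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app}.

\section{Summary and Discussion}\label{sec:sum}

In every fixed dimension $d\ge3$, the unbiased estimation problem of Li and Liu has total query complexity $\Theta(\eps^{-d/(d+1)})$. Its gradient complexity is $\Theta(\eps^{-d/(d+3)})$, or $\Theta(\eps^{-d/(d+2)})$ without Hessian smoothness. For $\eps>A^{-d/s}$, the worst-case gradient complexity grows only as $\eps^{-1/2}$, up to a subpolynomial factor.

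\head{Dependence on the dimension}
The leading term of Theorem~\ref{thm:main} depends polynomially on $d$, through $A$, but the lower-order term is exponential. By Theorem~\ref{thm:lower}(iv), some exponential dependence is unavoidable under dissipativity alone. In the $d^{3/2}$ bound of~\cite{LL}, it resides in the suppressed ergodicity constants. When these constants are polynomial, Corollary~\ref{cor:poly} gives the new exponent with a polynomial prefactor. For such rapidly mixing targets, however, the gain over $1/\eps$ begins only when $\eps$ is exponentially small in $d$. We claim no improvement over sampling methods for these targets at moderate accuracy in high dimension.

\head{Limitations and future directions}
Our bounds count ideal queries. We have not bounded the gates or memory needed to store surrogates and sample from them. Dissipative potentials with $d\le2$ are covered by appending Gaussian coordinates, but we do not claim that the resulting rates are optimal. Noisy gradients are not treated.

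\begin{thebibliography}{99}\small
\bibitem{AA} S.~Aaronson and A.~Ambainis. Quantum search of spatial regions. \emph{Theory of Computing} 1, 2005.
\bibitem{BPRF} A.~Beskos, O.~Papaspiliopoulos, G.~O.~Roberts and P.~Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68, 2006.
\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305, 2002.
\bibitem{BDM} V.~Bu\v zek, R.~Derka and S.~Massar. Optimal quantum clocks. \emph{Phys. Rev. Lett.} 82, 1999.
\bibitem{CCDR} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
\bibitem{CCLZ} F.~Chen, S.~Chewi, J.~Lu and M.~S.~Zhang. High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710.
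\bibitem{CLLWZ} A.~M.~Childs, T.~Li, J.-P.~Liu, C.~Wang and R.~Zhang. Quantum algorithms for sampling log-concave distributions and estimating normalizing constants. arXiv:2210.06539.
\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H.~Low and N.~Wiebe. Quantum singular value transformation and beyond. \emph{STOC}, 2019. Full version: arXiv:1806.01838.
\bibitem{Ham} Y.~Hamoudi. Preparing many copies of a quantum state in the black-box model. arXiv:2207.11014.
\bibitem{HZ} Y.~He and C.~Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200.
\bibitem{Hei} S.~Heinrich. Quantum summation with an application to integration. \emph{J. Complexity} 18, 2002.
\bibitem{HB} D.~Holzm\"uller and F.~Bach. Convergence rates for non-log-concave sampling and log-partition estimation. \emph{JMLR} 26, 2025.
\bibitem{KO} R.~Kothari and R.~O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. arXiv:2208.07544.
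\bibitem{LDCL} J.~Leng, Z.~Ding, Z.~Chen and L.~Lin. Operator-level quantum acceleration of non-logconcave sampling. arXiv:2505.05301.
\bibitem{LL} X.~Li and J.-P.~Liu. Quantum algorithms for Gibbs expectation of non-log-concave and heavy-tailed distributions. arXiv:2604.00656.
\bibitem{McL} D.~McLeish. A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods Appl.} 17, 2011.
\bibitem{Mon} A.~Montanaro. Quantum speedup of Monte Carlo methods. \emph{Proc. R. Soc. A} 471, 2015.
\bibitem{MR} A.~Motamedi and P.~Ronagh. Gibbs sampling of continuous potentials on a quantum computer. arXiv:2210.08104.
\bibitem{NW} A.~Nayak and F.~Wu. The quantum query complexity of approximating the median and related statistics. \emph{STOC}, 1999.
\bibitem{Nov} E.~Novak. Quantum complexity of integration. \emph{J. Complexity} 17, 2001.
\bibitem{Oli} E.~Olivucci et al. Provable quantum-classical separation for continuous Gibbs sampling. arXiv:2608.24527.
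\bibitem{OAI} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
\bibitem{RG} C.-H.~Rhee and P.~W.~Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 2015.
\bibitem{Xia} Q.~Xia. Optimal paths related to transport problems. \emph{Commun. Contemp. Math.} 5, 2003.
\bibitem{ZS} H.~Zhou and T.~Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
\end{thebibliography}

\appendix
\section{Technical Details for Section~\ref{sec:lower}}\label{app}

We encode a string $z\in\{0,1\}^N$ in perturbations with disjoint supports, following the usual method for integration~\cite{Nov}. Hidden wells and hidden caps also appear in the classical sampling lower bounds of~\cite{HZ,Oli,ZS}.

Nayak and Wu~\cite{NW} show that, for $0\le k\le N/2$, distinguishing $|z|=k$ from $|z|=k+1$ with bounded error takes
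\begin{equation}\label{eq:NW}
\Omega\big(\sqrt{N(k+1)}\big)
\end{equation}
quantum queries. In each construction below, a query to the perturbed function can be simulated with two queries to $z$. Suppose that the means in the two cases differ by at least $10\eps$. Stop the estimator at ten times its expected cost bound, and compare its output with the midpoint. By Markov's and Chebyshev's inequalities, this test fails with probability at most $1/10+1/25$. Hence \eqref{eq:NW} applies to the expected cost.

Fix a smooth function $\psi$ with $0\le\psi\le1$, supported in $(0,1)^d$ and equal to $1$ on $[\frac14,\frac34]^d$. The \emph{bump} of a cube is the translated and rescaled copy of $\psi$ on it.

\begin{proof}[Proof of (i)]
Fix a smooth even function $U\ge0$ that vanishes on $[-2,2]^d$ and equals $\|x\|^2$ outside a ball. Divide $[1,2]\times[0,1]^{d-1}$ into $N=m^d$ cubes, with bumps $\psi_i$. For $D>0$ with $Dm^s\le\lambda$, put
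\[
f_z(x)=\lambda U(x)-D\sum_{i=1}^Nz_i\psi_i(x)-D\sum_{i=1}^k\psi_i(-x).
\]
The derivatives of the perturbation of orders $1,\dots,s$ are $\cO(\lambda)$. We may therefore take $\alpha=\lambda$ and $\beta=L=C\lambda$, so that $A=\Theta(\lambda)$.

Let $\varphi(x)$ be $x_1$ clipped to $[-1,1]$. Put $Z_0=\int e^{-\lambda U}=\cO(1)$ and $w=\int(e^{D\psi_i}-1)\ge2^{-d}(e^D-1)/N$. By symmetry,
\[
\mu=\frac{(|z|-k)\,w}{Z_0+(|z|+k)\,w}.
\]
The two means therefore differ by $1/(Z_0/w+2k+1)$.

If $\eps\le\lambda^{-d/s}$, take $m=\lfloor c(\lambda/\eps)^{1/(d+s)}\rfloor$, $D=\lambda m^{-s}$ and $k=\lfloor N/2\rfloor$. Then
\[
Z_0/w=\cO(m^{d+s}/\lambda)=\cO(c^{d+s}/\eps),\qquad N\le c^d/\eps .
\]
For a small constant $c$, the gap is at least $10\eps$. Now \eqref{eq:NW} gives $\Omega(N)=\Omega((\lambda/\eps)^{d/(d+s)})$.

If $\eps>\lambda^{-d/s}$, take $D=d\log\lambda$, $m=\lfloor(\lambda/D)^{1/s}\rfloor$ and $k=\lfloor\min\{N/2,1/(40\eps)\}\rfloor$. For large $\lambda$ we have $w\ge Z_0$, so the gap is at least $1/(2k+2)\ge10\eps$ when $\eps\le1/40$. Moreover $N=\Theta((\lambda/\log\lambda)^{d/s})$ and $k+1=\Omega(\eps^{-1}(\log\lambda)^{-d/s})$. The claim follows from \eqref{eq:NW}.
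\end{proof}

\begin{proof}[Proof of (ii)]
Take $f=U$, $k=\lfloor N/2\rfloor$ and $\varphi_z=(c/m)\sum_iz_i\psi_i$. For a small constant $c$, this observable is $1$-Lipschitz and bounded by $1$. The gap is $\Theta(m^{-d-1})$. Choose $m=\Theta(\eps^{-1/(d+1)})$ so that the gap is at least $10\eps$, and apply \eqref{eq:NW}.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $f_0=\frac{d+\nu}2\log(1+\|x\|^2)$. Its tail probabilities are $\cO(t^{-\nu})$, and $\|\nabla^sf_0\|=\cO((1+\|x\|)^{-s})$. For the first term, repeat the first case of (i) with $\lambda=1$ and with $U$ equal to $f_0$ outside a ball.

For the second term we may assume $a>0$. Put
\[
r=(C_1\eps)^{-1/\nu},\qquad D=(d+1)\log r,\qquad h=D^{1/s}r^{1-a/s}.
\]
For small $\eps$ we have $1\le h=o(r)$. The shell $r\le\|x\|\le2r$ thus contains $N=\Theta((r/h)^d)$ disjoint cubes of side $h$, with bumps $\psi_i$. Let $Z_0=\int e^{-f_0}$. Subtracting $D\psi_i$ from $f_0$ adds mass $\Omega(e^Dr^{-d-\nu})$, which exceeds $r^{-\nu}Z_0$. By continuity, there is $D_i\le D$ such that $f_i=f_0-D_i\psi_i$ has added mass exactly $r^{-\nu}Z_0$.

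The perturbation has $s$th derivative $\cO(D/h^s)=\cO(r^{a-s})$. It increases the tail probability at $t$ by at most $r^{-\nu}\mathbf 1_{t\le2r}\le2^\nu t^{-\nu}$. Hence all the $f_i$ satisfy Assumption~\ref{ass} with constants $A,R$ independent of $\eps$.

Take $\varphi=\min\{1,\|x\|\}$, and let $\mu_0<1$ be its mean under $f_0$. Under $f_i$, the mean is larger by $(1-\mu_0)r^{-\nu}/(1+r^{-\nu})$. This is at least $10\eps$ for a large constant $C_1$. By \eqref{eq:NW} with $k=0$, the cost is $\Omega(\sqrt N)=\Omega(r^{ad/(2s)}D^{-d/(2s)})$.
\end{proof}

\begin{proof}[Proof of (iv)]
Fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $q(r)=\int_0^rt\chi(t)\,\mathrm dt$ and $M=10^5$. For a unit vector $u$, set
\[
f_0(x)=\tfrac M2\|x\|^2,\qquad
f_u(x)=f_0(x)-(M-1)\,q(\|x\|)\Big(1-\chi\big(100\big\|\tfrac x{\|x\|}-u\big\|^2\big)\Big).
\]
Since $q'(r)\le r$, we have $\langle x,\nabla f_u\rangle\ge\|x\|^2$ and $f_u\ge0$. The perturbation vanishes on the unit ball. Outside it, for $j\le3$, the $j$th derivatives of its radial and angular factors have operator norms at most $C\|x\|^{2-j}$ and $C\|x\|^{-j}$, with $C$ absolute. So $\nabla f_u$ and $\nabla^2f_u$ are Lipschitz with an absolute constant.

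Let $u$ range over a $\frac12$-separated set of $N=2^{\Omega(d)}$ unit vectors. The perturbations then have disjoint supports. Put $\rho=2\sqrt{d/M}$ and $\varphi=\min\{1,(\|x\|-\rho)_+\}$. Under $f_0$, Markov's inequality gives $\mu\le1/4$.

The cap $\{v:\|v\|=1,\ \|v-u\|\le1/10\}$ has normalized measure at least $30^{-d}$. On the cone over it, $f_u\le\|x\|^2/2+2M$, because $q(r)\ge r^2/2-2$. Hence $\int e^{-f_u}\ge e^{-2M}30^{-d}(2\pi)^{d/2}$. For $d\ge M$, the ball of radius $\rho+1\le3\sqrt{d/M}$ has volume at most $(18\pi e/M)^{d/2}$. Its probability under $f_u$ is therefore at most
\[
e^{2M}(8100e/M)^{d/2}\le e^{2M}2^{-d}.
\]
Thus $\mu\ge3/4$ under every $f_u$ once $d$ is large. The gap is at least $1/2=10\eps$, and \eqref{eq:NW} with $k=0$ completes the proof.
\end{proof}

\end{document}
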